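\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,hyperref}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\T}{\mathsf{T}}
\newcommand{\ate}{\bar\tau}
\newcommand{\ipw}{\widehat\tau_{\mathrm{IPW}}}
\newcommand{\aipw}{\widehat\tau_{\mathrm{AIPW}}}
\newcommand{\da}{\widehat\tau_{\mathrm{DA}}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}

\title{\textbf{Treatment Effect Estimation in Adaptive Experiments\\ without Design Stability}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider inference for the average treatment effect (ATE) in a finite population whose units are randomized one at a time. The central limit theorems of Sengupta, Khamaru, Ghosh and Dasgupta~\cite{SKGD} and of Li and Zhao~\cite{LZ} require a stable design, under which the conditional variance of the estimator is asymptotically non-random. We remove this requirement for all designs with overlap that adapt, in any manner, to past assignments and to covariates. For bounded outcomes we construct an exactly unbiased estimator whose scaled error equals its random standard deviation times a standard normal variable, up to $O_{\Prob}(N^{-1/10})$, uniformly over designs and populations. Its variance is asymptotically at most that of the augmented inverse propensity weighted (AIPW) estimator of~\cite{SKGD}, and its Wald intervals remain valid conditionally on weighted averages of the inverse propensities. For the same designs, we give a necessary and sufficient condition for the original IPW and AIPW estimators to be asymptotically normal. Weak design stability turns out to be insufficient. Finally, for designs that also use the first $n$ outcomes, conditionally valid intervals of length $O(N^{-1/2})$ always exist if and only if $n=o(N)$.
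\end{abstract}

\section{Introduction}

In a sequential experiment, the chance that a unit is treated depends on what has happened before. The precision of the experiment is then random, and it can depend on the same assignments that produce the estimation error. This dependence can invalidate a normal approximation, even after studentization.

Sengupta et al.~\cite{SKGD} address the difficulty by assuming \emph{design stability}: either the assignment probabilities or the averages of their reciprocals converge to constants. Their main theorems state that the IPW and AIPW estimators are then asymptotically normal. In this paper we change the augmentation term of the estimator instead of restricting the long-run behavior of the design. The new term is computable whenever the design is \emph{outcome-blind}, that is, uses only covariates and earlier assignments. This class contains both examples of~\cite{SKGD}, and also the covariate-adaptive designs that they leave for future work.

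We make four contributions. First, we identify the stability condition that the original estimators need: it is sufficient for all sequential designs and necessary for outcome-blind ones (Theorem~\ref{thm:iff}). Second, and this is our main result, we construct a \emph{design-adjusted} estimator that satisfies a central limit theorem with no stability condition and no asymptotic increase in variance (Theorem~\ref{thm:main}). Third, we derive confidence intervals, again without stability (Theorem~\ref{thm:ci}). Fourth, we determine how many initial outcomes a design may use before the conditional guarantee of these intervals becomes impossible (Theorem~\ref{thm:pilot}).

Section~\ref{sec:related} discusses earlier work and Section~\ref{sec:problem} fixes notation. Section~\ref{sec:main} states the main results. Section~\ref{sec:app} applies them to particular designs and treats response adaptivity, and Section~\ref{sec:disc} describes what remains open. All proofs are in the Supplementary Material.

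\section{Related work}\label{sec:related}

Finite-population central limit theorems for complete randomization are reviewed in~\cite{LD}. For sequential designs, the general results closest to ours are those of~\cite{SKGD} and the later work of Li and Zhao~\cite{LZ}. The latter allows several arms, general outcome models, and probabilities that vanish or fail to converge. It still assumes that the conditional variance concentrates around its expectation \cite[Conditions 1(i) and 3(i)]{LZ}, as in the classical martingale theorem~\cite{HH}. The sufficiency half of Theorem~\ref{thm:iff} is a quantitative result of the same type. Theorem~\ref{thm:main} drops the assumption.

In superpopulation models, unstable designs are handled by adaptive weighting~\cite{Hadad}, batchwise studentization~\cite{ZJM} or decorrelation~\cite{DMST}. These methods use a parameter shared by all units. In a finite population with unequal effects, reweighting the units changes the estimand. Design-based confidence sequences~\cite{Ham} are another option, at the price of wider intervals. Saco~\cite{Saco} states, for independent arrivals, that studentization alone yields a normal limit. In our setting it does not (Lemma~\ref{lem:unstable}). Chen and Andrews~\cite{CA} study inference conditional on the realized design in batched Gaussian experiments. Our impossibility result transfers the loss of information they describe to finite populations.

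Our construction combines three existing ideas. Conditioning on a noisy Gaussian observation makes a random vector concentrate at a small cost in information~\cite{Eldan,EAM}. The drift created by enlarging a filtration is controlled by the information added~\cite{ADI}. Online gradient descent for squared loss obeys an energy inequality for arbitrary responses~\cite{CLW}. We use the last fact to obtain a bounded predictor whose residual is nearly orthogonal to a given family of vectors, in the spirit of~\cite{TTV}. To our knowledge, using these ideas to remove the variance condition from a central limit theorem is new.

\section{Problem Description}\label{sec:problem}

Unit $i\in\{1,\dots,N\}$ has fixed potential outcomes $y_i=(Y_i(0),Y_i(1))^\T$ and effect $\tau_i=Y_i(1)-Y_i(0)$. The target is $\ate=N^{-1}\sum_i\tau_i$. The unit receives treatment $K_i\in\{0,1\}$, and we observe $Y_i=Y_i(K_i)$. As outcomes and covariates are fixed, the history is $\F_i=\sigma(K_1,\dots,K_i)$. The inclusion probabilities are $p_i=\Prob(K_i=1\mid\F_{i-1})$.

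\begin{definition}[Outcome-blind design]
A design is outcome-blind if each $p_i$ is a known function of $K_1,\dots,K_{i-1}$ and of observed, fixed covariates. The law of $K=(K_1,\dots,K_N)$ is then known and does not depend on the potential outcomes.
\end{definition}

\begin{assumption}\label{as}
For some $\delta\in(0,1/2]$ and $M>0$, and all $i$:
\begin{enumerate}[label=(\alph*),nosep]
\item $p_i\in[\delta,1-\delta]$;
\item $y_i\in\mathcal B=[-M,M]^2$.
\end{enumerate}
\end{assumption}

Assumption~\ref{as} is in force throughout. Unlike~\cite{SKGD}, we do not ask that population moments converge. Designs and populations may change with $N$. The letter $C$ denotes an absolute constant, and asymptotic statements hold $M$ and $\delta$ fixed unless we say otherwise.

Define
\begin{equation}\label{eq:Q}
c_i=\Big(\frac1{1-p_i},\frac1{p_i}\Big)^\T,\qquad
Q_i=p_i(1-p_i)c_ic_i^\T=\operatorname{diag}(c_i)-\begin{pmatrix}1&-1\\-1&1\end{pmatrix},
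\end{equation}
so that $0\preceq Q_i\preceq\delta^{-1}I$. The two coordinates are indexed by the arm $\ell\in\{0,1\}$. Dropping the subscript denotes stacking, as in $c=(c_1,\dots,c_N)\in\R^{2N}$. The observable vector
\[
\widetilde y_i=\Big(\frac{(1-K_i)Y_i}{1-p_i},\frac{K_iY_i}{p_i}\Big)^\T
\]
has mean $y_i$ given $\F_{i-1}$. For a predictable sequence $m_i\in\R^2$, meaning that $m_i$ is $\F_{i-1}$-measurable, put
\[
\psi_i(m)=\widetilde y_i(1)-\widetilde y_i(0)-(K_i-p_i)c_i^\T m_i,\qquad
\widehat\tau(m)=\frac1N\sum_{i=1}^N\psi_i(m).
\]
The estimators of~\cite{SKGD} are $\ipw=\widehat\tau(0)$ and $\aipw=\widehat\tau(\widehat b)$, where
\[
\widehat b_i=\frac1{i-1}\sum_{j<i}\widetilde y_j\quad\text{estimates}\quad b_i=\frac1{i-1}\sum_{j<i}y_j,\qquad \widehat b_1=b_1=0 .
\]
For predictable $r$, write
\[
S(r)=\frac1{\sqrt N}\sum_{i=1}^N(K_i-p_i)c_i^\T r_i,\qquad V(r)=\frac1N\sum_{i=1}^N r_i^\T Q_ir_i .
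\]
Thus $S(r)$ is a martingale sum with total conditional variance $V(r)$, and
\begin{equation}\label{eq:mart}
\sqrt N\,(\widehat\tau(m)-\ate)=S(y-m),\qquad \E S(r)=0,\qquad \E S(r)^2=\E V(r).
\end{equation}

\section{Main Results}\label{sec:main}

We first determine when the original estimators are asymptotically normal. We then introduce an estimator that needs no such condition, and use it to construct confidence intervals.

\subsection{The IPW and AIPW estimators}

In~\cite{SKGD}, a design is \emph{strongly stable} if $p_i$ converges in probability to a constant. It is \emph{weakly stable} if $N^{-1}\sum_ic_i$ does. The variance $V(y)$, however, involves averages of the $c_i$ weighted by squared outcomes. This suggests the following condition.

\begin{definition}[Uniform design stability]
A sequence of designs is uniformly stable if
\[
\kappa_N=\sup_{a\in[-1,1]^{2N}}\E\big|N^{-1}a^\T(c-\E c)\big|\longrightarrow0 .
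\]
\end{definition}

Let $W_2$ denote the quadratic Wasserstein distance.

\begin{theorem}\label{thm:iff}
Let $\widehat\tau$ be either $\ipw$ or $\aipw$, and let $T=\sqrt N(\widehat\tau-\ate)$.
\begin{enumerate}[label=(\alph*)]
\item Under every sequential design,
\begin{equation}\label{eq:w2}
W_2^2\big(T,\mathcal N(0,\Var\,T)\big)\le CM^2\big(\kappa_N+\delta^{-2}N^{-1/2}\big).
\end{equation}
Here $\Var\,T=\E V(y)$ for $\ipw$, and $\Var\,T=\E V(y-b)+o(1)$ for $\aipw$.
\item For outcome-blind designs, the left side of \eqref{eq:w2} tends to zero for every sequence of populations if and only if the designs are uniformly stable.
\end{enumerate}
\end{theorem}

\begin{remark}
Under strong stability, $c_i$ converges in $L^1$ to a constant, so $\kappa_N\to0$ and $\E Q_i$ converges. Part (a) therefore contains the strongly stable cases of \cite[Theorems 1 and 4]{SKGD}. The weakly stable cases of those theorems need correction, as Sections~\ref{sec:efron} and~\ref{sec:unstable} show. For necessity we give the outcomes random signs and compare fourth moments; see Section~\ref{pf:iff}.
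\end{remark}

\subsection{The design-adjusted estimator}

Fix $\gamma\in[N^{-1/5},1]$. Let $\zeta\sim\mathcal N(0,I_{2N})$ be independent of $K$, and define
\begin{equation}\label{eq:U}
U=c+\nu\zeta,\qquad \nu=\frac{\gamma\sqrt N}{\delta},\qquad q_i=\Prob(K_i=1\mid\F_{i-1},U).
\end{equation}
A single coordinate of $U$ is almost pure noise. Nevertheless $U$ determines each weighted average of the inverse propensities accurately:
\begin{equation}\label{eq:accurate}
\E\big(N^{-1}a^\T(U-c)\big)^2\le2\gamma^2/\delta^2\qquad\text{for all }a\in[-1,1]^{2N}.
\end{equation}
Set $g_i=(q_i-p_i)c_i$ and $\Gamma=\E[gg^\T]$, with $2\times2$ blocks $\Gamma_{ij}=\E[g_ig_j^\T]$. Let
\[
\Omega_i=\E Q_i+\gamma^{-1}\Gamma_{ii}+(\gamma/\delta)I,
\]
and let $\Pi_i$ be the projection onto $\mathcal B$ for the inner product $\langle x,x'\rangle_i=x^\T\Omega_ix'$. Define recursively
\begin{equation}\label{eq:rec}
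\widehat m_i=\Pi_i\Big(\widehat b_i+\gamma^{-1}\Omega_i^{-1}\sum_{j<i}\Gamma_{ij}(\widetilde y_j-\widehat m_j)\Big),
\end{equation}
and put
\[
\da=\widehat\tau(\widehat m),\qquad V_N=V(y-\widehat m).
\]

The vector $U$ serves only to define the non-random matrix $\Gamma$, so $\da$ is not a randomized estimator. Given $M$, $\delta$ and $\gamma$, the coefficients in \eqref{eq:rec} depend only on the law of $K$. Hence $\da$ is computable under every outcome-blind design. The next theorem holds for all sequential designs, although for a response-adaptive design these coefficients may be unknown.

\begin{theorem}\label{thm:main}
Suppose Assumption~\ref{as} holds, and let $\varepsilon=M^2\delta^{-3}\gamma$.
\begin{enumerate}[label=(\alph*)]
\item The estimator $\da$ is unbiased for $\ate$, and
\[
\sqrt{N\,\Var\,\da}\le\sqrt{N\,\Var\,\aipw}+C\sqrt\varepsilon .
\]
\item On an extension of the probability space there are $G\sim\mathcal N(0,1)$, independent of $U$, and a function $v=v(U)\ge0$ such that
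\[
\E\Big(\sqrt N(\da-\ate)-\sqrt v\,G\Big)^2+\E\big(\sqrt{V_N}-\sqrt v\big)^2\le C\varepsilon .
\]
\end{enumerate}
In particular, for $\gamma=N^{-1/5}$,
\[
\sqrt N(\da-\ate)=\sqrt{V_N}\,G+O_{\Prob}(N^{-1/10})
\]
uniformly over designs and populations. Moreover,
\[
\frac{\sqrt N(\da-\ate)}{\sqrt{V_N}}\xrightarrow{d}\mathcal N(0,1)
\]
whenever $\varepsilon/V_N\to0$ in probability, even if $M$ and $\delta$ vary with $N$.
\end{theorem}

\begin{remark}
By \eqref{eq:accurate}, every design behaves like a stable one once $U$ is given. Conditioning changes $p_i$ to $q_i$, which adds the drift $N^{-1/2}g^\T r$ to $S(r)$. For non-random $r$ this drift has second moment $r^\T\Gamma r/N$. As $U$ carries little information about $K$, the trace of $\Gamma$ is small compared with $N$, so the drift matters in only a few directions. The recursion \eqref{eq:rec} removes those directions from the residuals. The proof, in Section~\ref{pf:main}, compares $\widehat m$ with a non-random proxy, as~\cite{SKGD} do for $\widehat b$.
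\end{remark}

The matrix $\Gamma$ will rarely have a closed form, but it can be simulated.

\begin{lemma}\label{lem:mc}
For an outcome-blind design, Theorem~\ref{thm:main} remains true when $\Gamma$ and the $\E Q_i$ are replaced by estimates from $O(NR^2)$ simulated runs, where $R=\lceil N^4\delta^{-4}e^{24/\gamma^2}\rceil$. In this case $v$ also depends on the simulation, and $G$ is independent of $U$ and the simulation jointly. For $\gamma=(\log N)^{-1/2}$, the number of runs is polynomial in $N$.
\end{lemma}

We turn to variance estimation. Let $\sigma_0^2,\sigma_1^2,\sigma_{01}$ be the variances and covariance of the potential outcomes, with divisor $N$. Put $\beta_N=2(\sigma_0\sigma_1-\sigma_{01})\ge0$, and define
\begin{align*}
\widehat\sigma_\ell^2&=\Big[\frac1N\sum_i\widetilde y_i(\ell)Y_i-\Big(\frac1N\sum_i\widetilde y_i(\ell)\Big)^2\Big]_+,\\
\widehat V(m)&=\frac1N\sum_i\big(\psi_i(m)-\widehat\tau(m)\big)^2-(\widehat\sigma_1-\widehat\sigma_0)^2 .
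\end{align*}
The first term of $\widehat V$ is the sample variance used in~\cite{LZ}. The second reduces its bias to $\beta_N$, the bias of the Cauchy--Schwarz bound used in~\cite{SKGD}. For $\alpha\in(0,1)$ our interval is
\begin{equation}\label{eq:ci}
I_N=\da\pm z_{1-\alpha/2}\sqrt{\max\{\widehat V(\widehat m),\,M^2\sqrt\gamma\}/N}.
\end{equation}
The floor $M^2\sqrt\gamma$ covers populations for which $V_N$ vanishes.

When the precision is random, it is natural to ask for coverage at each realized precision.

\begin{definition}[Conditional validity]
Intervals $I_N$ are conditionally valid if
\begin{equation}\label{eq:cv}
\liminf_{N\to\infty}\E\Big[f(N^{-1}a_N^\T c)\big(\mathbf 1\{\ate\in I_N\}-(1-\alpha)\big)\Big]\ge0
\end{equation}
for every sequence of populations, all non-random $a_N\in[-1,1]^{2N}$, and every bounded Lipschitz function $f\ge0$.
\end{definition}

The choice $f=1$ gives ordinary asymptotic coverage. Since all sequences are allowed, \eqref{eq:cv} is automatically uniform over populations.

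\begin{theorem}\label{thm:ci}
Uniformly over designs, populations and predictable $m$ with entries bounded in absolute value by $M/\delta$,
\begin{equation}\label{eq:vhat}
\E\big|\widehat V(m)-V(y-m)-\beta_N\big|=O(N^{-1/4}).
\end{equation}
If $\gamma\to0$, the intervals \eqref{eq:ci} are conditionally valid for every sequence of outcome-blind designs, and $\E\widehat V(\widehat m)\le\E\widehat V(\widehat b)+o(1)$. If also $\beta_N\to0$ and $1/V_N=O_{\Prob}(1)$, the expectation in \eqref{eq:cv} tends to zero.
\end{theorem}

The proof is in Section~\ref{pf:ci}. We have $\beta_N=0$ under additive effects, and more generally under the generalized treatment effect homogeneity of~\cite{SKGD} with a nonnegative slope. The coverage is asymptotically exact in these cases, provided $V_N$ does not degenerate.

\section{Some illustrative applications}\label{sec:app}

\subsection{Wei's and Efron's designs}\label{sec:efron}

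The truncated version of Wei's design~\cite{Wei} is strongly stable \cite[Lemma 1]{SKGD}, so Theorem~\ref{thm:iff} returns the limits found there. Efron's design~\cite{Efron} tosses a fair coin when the arms are equal in size, and otherwise chooses the smaller arm with probability $\eta\in(1/2,1)$.

\begin{lemma}\label{lem:efron}
Efron's design is uniformly stable. For both arms, $\E c_i(\ell)=w_{\rm e}$ when $i$ is even, and $\E c_i(\ell)\to w_{\rm o}$ along odd $i$, where
\[
w_{\rm e}=\frac1{2\eta(1-\eta)},\qquad w_{\rm o}=\frac{2(2\eta-1)}\eta+\frac1{2\eta^2}<w_{\rm e}.
\]
\end{lemma}

The original estimators are therefore asymptotically normal, but their variance depends on how the outcomes are divided between odd and even positions. Take $Y_i(0)=Y_i(1)=\cos(\pi i/2)$, which satisfies the assumptions of~\cite{SKGD}. Theorem~\ref{thm:iff} gives the limiting variance $w_{\rm e}$ for both estimators. The weak stability formula of~\cite{SKGD} gives $(w_{\rm e}+w_{\rm o})/2$. At $\eta=0.9$ these are $5.56$ and $3.98$. The discrepancy comes from \cite[Lemma 10]{SKGD}, which equates the Ces\`aro limit of a product with the product of the Ces\`aro limits. That identity fails when both sequences equal $(-1)^i$.

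\subsection{A covariate-adaptive design for which adjustment is needed}\label{sec:unstable}

The next example adapts the worst-case argument of Proschan and Hunsberger~\cite{PH}. Fix $\delta<1/2$ and let $\omega=\{4\delta(1-\delta)\}^{-1/2}>1$. With $Z'$ standard normal, define
\[
f_s(z)=\Prob\big(|z+sZ'|>z_{1-\alpha/2}\sqrt{1+s^2}\big).
\]
Let $N$ be a multiple of four, and give unit $i$ the covariate $x_i=\sin(\pi i/2)$. Assign the first half of the units by fair coins, and compute the covariate imbalance
\[
Z_N=\frac2{\sqrt N}\sum_{i\le N/2}(2K_i-1)x_i .
\]
If $f_1(Z_N)>f_\omega(Z_N)$, use $p_i=1/2$ for the remaining odd units and $p_i=\delta$ for the remaining even units. Otherwise exchange these two probabilities.

\begin{lemma}\label{lem:unstable}
This design is outcome-blind and weakly stable. For $Y_i(0)=Y_i(1)=x_i$ and $m\in\{0,\widehat b\}$, we have $\widehat V(m)/V(y-m)\to1$ in probability. Nevertheless, the coverage of $\widehat\tau(m)\pm z_{1-\alpha/2}\{\widehat V(m)/N\}^{1/2}$ has a limit strictly below $1-\alpha$.
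\end{lemma}

So weak stability and a consistent variance estimator together do not make the IPW or AIPW interval valid. By Theorem~\ref{thm:ci}, the interval \eqref{eq:ci} is valid under this design.

\subsection{Extension to response-adaptive designs}

Call a design \emph{blind after $n$} if, for $i>n$, the probability $p_i$ is a known function of the covariates, the earlier assignments and $Y_1,\dots,Y_n$. The first $n$ assignments may follow any sequential rule.

\begin{theorem}\label{thm:pilot}
Fix $M>0$, $\delta<1/2$, $\alpha\in(0,1)$ and integers $0\le n_N\le N$. The following are equivalent.
\begin{enumerate}[label=(\roman*)]
\item $n_N/N\to0$.
\item Every sequence of designs that are blind after $n_N$ admits conditionally valid intervals whose length is $O_{\Prob}(N^{-1/2})$ for every sequence of populations.
\end{enumerate}
\end{theorem}

The proof is in Section~\ref{pf:pilot}. The negative half applies to all interval procedures. It concerns conditional validity, and does not exclude intervals with only unconditional coverage.

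\section{Discussion}\label{sec:disc}

For outcome-blind experiments, the need for stability comes from the choice of estimator. The IPW and AIPW estimators are asymptotically normal for all bounded populations exactly under uniform stability. The design-adjusted estimator supports normal-theory inference under overlap alone, and it keeps their unbiasedness and the precision of AIPW.

We do not claim that the rate $N^{-1/10}$ is optimal. Lemma~\ref{lem:mc} gives a polynomial number of simulations only at a slower rate, and the polynomial has high degree, so a practical approximation of $\Gamma$ remains to be found. Our bounds also allow $\delta$ to vanish less quickly than~\cite{LZ} allow under their concentration condition. Finally, we have not determined the shortest unconditionally valid intervals for unstable designs that use outcomes throughout the experiment.

\newpage
\setcounter{section}{0}
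\renewcommand{\thesection}{S\arabic{section}}
\begin{center}\Large\textbf{Supplementary Material}\end{center}

\section{Proofs of Theorems}

The proofs use the auxiliary Lemmas~\ref{lem:couple} and~\ref{lem:learn}, which are stated and proved in Section~\ref{sec:aux}. We write $|\cdot|$ for the Euclidean norm.

Put $\xi_i=\widetilde y_i-y_i$ and $e_i=\widehat b_i-b_i$. The $\xi_i$ are martingale differences and $e_1=0$. Using $Q_i\preceq\delta^{-1}I$ for the last bound, we have
\begin{equation}\label{eq:e}
\E[|\xi_i|^2\mid\F_{i-1}]\le\frac{2M^2}\delta,\qquad
\E|e_i|^2\le\frac{2M^2}{\delta(i-1)}\ \ (i\ge2),\qquad
\E V(e)\le\frac{2M^2(1+\log N)}{\delta^2N}.
\end{equation}
If the entries of $r_i$ lie in $[-2M,2M]$, then $|r_i|^2\le8M^2$ and $|c_i^\T r_i|\le4M/\delta$. For a non-random $r$ with such entries, \eqref{eq:Q} gives
\begin{equation}\label{eq:linear}
V(r)=4M^2N^{-1}a^\T c+\text{constant},\qquad a_i(\ell)=\frac{r_i(\ell)^2}{4M^2}\in[0,1].
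\end{equation}

\subsection{Proof of Theorem~\ref{thm:iff} (CLT for the IPW and AIPW estimators)}\label{pf:iff}

\textbf{Sufficiency.} Let $r=y$ or $r=y-b$. Apply Lemma~\ref{lem:couple} with $U$ constant, $h_i=N^{-1/2}c_i^\T r_i$ and $v=\E V(r)$. By \eqref{eq:linear},
\[
W_2^2\big(S(r),\mathcal N(0,\E V(r))\big)\le4M^2\kappa_N+32M^2\delta^{-2}N^{-1/2}.
\]
This proves (a) for $\ipw$. For $\aipw$ we have $T=S(y-b)-S(e)$. The $L^2$ distance between $T$ and $S(y-b)$, and the difference of their standard deviations, are both at most $\{\E V(e)\}^{1/2}$. Now (a) follows from \eqref{eq:e}, and so does the ``if'' part of (b).

\medskip\noindent
\textbf{Necessity.} Suppose the distance tends to zero for every sequence of populations, and hence uniformly over populations. The martingale increments of $T$ and $S(y)$ are $O(N^{-1/2})$, so their sixth moments are uniformly bounded by Azuma's inequality. The inequality $|x^4-x'^4|\le|x-x'|(|x|+|x'|)^3$ and Cauchy--Schwarz then give
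\begin{equation}\label{eq:four}
\sup_y\big|\E T^4-3(\E T^2)^2\big|\to0 .
\end{equation}

Fix an arm $\ell$ and $a\in[0,1]^N$. For independent uniform signs $s_i$, set $Y_i(\ell)=Ms_i\sqrt{a_i}$ and $Y_i(1-\ell)=0$. The design is outcome-blind, so $K$ is independent of $s$. The variable
\[
V_a=V(y)=M^2N^{-1}\sum_ia_i(c_i(\ell)-1)
\]
does not involve $s$. In the rest of the proof, expectations include $s$ and all error terms are uniform in $a$.

We have $\E|b_i|^2\le M^2/(i-1)$ for $i\ge2$. With \eqref{eq:e}, this gives $\E(T-S(y))^2\to0$ for both estimators. Consequently $\E T^4-\E S(y)^4\to0$, and the bounded variables $\E[T^2\mid s]-\E V_a$ tend to zero in $L^1$. Averaging \eqref{eq:four} over $s$ yields
\[
\E S(y)^4=3(\E V_a)^2+o(1).
\]
On the other hand, $S(y)=\sum_is_iw_i$ with $w_i=M\sqrt{a_i/N}\,(K_i-p_i)c_i(\ell)$. Averaging over $s$ first,
\[
\E S(y)^4=3\,\E\Big(\sum_iw_i^2\Big)^2-2\sum_i\E w_i^4=3\,\E V_a^2+o(1),
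\]
because $\sum_iw_i^2-V_a$ is a sum of martingale differences of size $O(1/N)$. Comparing the two displays gives $\sup_a\Var\,V_a\to0$. Any vector in $[-1,1]^{2N}$ is a signed sum of four vectors that have entries in $[0,1]$ and are supported on one arm. Hence $\kappa_N\to0$.\qed

\subsection{Proof of Theorem~\ref{thm:main} (CLT for the design-adjusted estimator)}\label{pf:main}

We use $N^{-1}\le\gamma^5$ repeatedly.

\medskip\noindent
\textbf{The information in $U$.} Since $|c|^2\le2N/\delta^2$, the mutual information between $K$ and $U$ satisfies
\[
\mathcal I(K;U)\le\E\,\mathrm{KL}\big(\mathcal N(c,\nu^2I)\,\|\,\mathcal N(0,\nu^2I)\big)=\frac{\E|c|^2}{2\nu^2}\le\gamma^{-2}.
\]
By the chain rule, $\mathcal I(K;U)=\sum_i\E\,\mathrm{KL}(\mathrm{Ber}(q_i)\,\|\,\mathrm{Ber}(p_i))$. Pinsker's inequality therefore gives
\begin{equation}\label{eq:trace}
\sum_i\E(q_i-p_i)^2\le\frac1{2\gamma^2},\qquad\tr\Gamma\le\frac1{\delta^2\gamma^2}.
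\end{equation}

\medskip\noindent
\textbf{The proxy.} Define $m$ by \eqref{eq:rec} with $y$ and $b$ in place of $\widetilde y$ and $\widehat b$. Put $r=y-m$ and $d=\widehat m-m$. Then $r$ is \emph{non-random}, with entries in $[-2M,2M]$. Insert \eqref{eq:trace} in Lemma~\ref{lem:learn}. Since $\E V(y-b)\le8M^2/\delta$ and $1+\log N\le CN^{3/5}\le C\gamma^2N$, we obtain
\begin{equation}\label{eq:three}
\E V(r)\le\E V(y-b)+16\varepsilon,\qquad \frac{r^\T\Gamma r}N\le24\varepsilon,\qquad \E V(d)\le C\varepsilon .
\end{equation}

\medskip\noindent
\textbf{Part (a).} As $\widehat m$ is predictable, \eqref{eq:mart} gives unbiasedness, and $\sqrt N(\da-\ate)=S(r)-S(d)$. By \eqref{eq:three}, the $L^2$ norm of this variable is at most $\{\E V(y-b)\}^{1/2}+C\sqrt\varepsilon$. By \eqref{eq:e}, $\{\E V(y-b)\}^{1/2}\le\{N\,\Var\,\aipw\}^{1/2}+C\sqrt\varepsilon$.

\medskip\noindent
\textbf{Part (b).} With $h_i=N^{-1/2}c_i^\T r_i$, decompose
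\begin{equation}\label{eq:decomp}
\sqrt N(\da-\ate)=\sum_i(K_i-q_i)h_i+\frac{g^\T r}{\sqrt N}-S(d).
\end{equation}
The last two terms have second moments $r^\T\Gamma r/N$ and $\E V(d)$. Both are at most $C\varepsilon$.

Let $v=\E[V(r)\mid U]$. Conditional expectation is the best $L^2$ approximation by a function of $U$, so \eqref{eq:accurate} and \eqref{eq:linear} imply
\begin{equation}\label{eq:v}
\E|V(r)-v|\le4\sqrt2\,M^2\gamma/\delta\le C\varepsilon .
\end{equation}
Let $W=\sum_iq_i(1-q_i)h_i^2$. The map $x\mapsto x(1-x)$ is $1$-Lipschitz on $[0,1]$, so \eqref{eq:trace} gives
\[
\E|W-V(r)|\le\frac{16M^2}{\delta^2N}\sum_i\E|q_i-p_i|\le\frac{16M^2}{\delta^2\gamma\sqrt N}\le16\varepsilon .
\]
Lemma~\ref{lem:couple} now provides a standard normal $G$, independent of $U$, with
\[
\E\Big(\sum_i(K_i-q_i)h_i-\sqrt v\,G\Big)^2\le\E|W-v|+\frac{32M^2}{\delta^2\sqrt N}\le C\varepsilon .
\]
Together with \eqref{eq:decomp}, this bounds the first expectation in (b).

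For the second, note that $\sqrt{V(\cdot)}$ is a seminorm and $V_N=V(r-d)$. Hence
\[
\big(\sqrt{V_N}-\sqrt v\big)^2\le2V(d)+2|V(r)-v|,
\]
and \eqref{eq:three} and \eqref{eq:v} apply. Finally, (b) and Cauchy--Schwarz give
\[
\E\big|\sqrt N(\da-\ate)-\sqrt{V_N}\,G\big|\le C\sqrt\varepsilon,
\]
which implies the last two assertions of the theorem.\qed

\subsection{Proof of Theorem~\ref{thm:ci} (Variance estimation and coverage)}\label{pf:ci}

\textbf{Variance estimation.} The variables $\psi_i=\psi_i(m)$ and $\widetilde y_i$ are uniformly bounded. Their conditional moments satisfy
\[
\E[\psi_i^2\mid\F_{i-1}]=\tau_i^2+(y_i-m_i)^\T Q_i(y_i-m_i),\qquad
\E[\widetilde y_i(\ell)Y_i\mid\F_{i-1}]=Y_i(\ell)^2 .
\]
An average of $N$ bounded martingale differences is $O(N^{-1/2})$ in $L^2$. Up to an error of that order,
\[
\frac1N\sum_i(\psi_i-\widehat\tau(m))^2=V(y-m)+\frac1N\sum_i\tau_i^2-\ate^2=V(y-m)+\sigma_0^2+\sigma_1^2-2\sigma_{01}.
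\]
In the same way $\E|\widehat\sigma_\ell^2-\sigma_\ell^2|=O(N^{-1/2})$, so $\E|\widehat\sigma_\ell-\sigma_\ell|=O(N^{-1/4})$. Subtracting $(\widehat\sigma_1-\widehat\sigma_0)^2$ gives \eqref{eq:vhat}. The comparison of $\E\widehat V(\widehat m)$ with $\E\widehat V(\widehat b)$ then follows from \eqref{eq:mart} and Theorem~\ref{thm:main}(a).

\medskip\noindent
\textbf{Coverage.} Write $T=\sqrt N(\da-\ate)$ and $\widetilde V=\max\{\widehat V(\widehat m),M^2\sqrt\gamma\}$. Theorem~\ref{thm:main} gives
\begin{equation}\label{eq:dom}
|T|\le\sqrt{V_N}\,|G|+O_{\Prob}(\sqrt\gamma).
\end{equation}
We have $\gamma/\widetilde V\to0$ and $N^{-1/4}/\widetilde V\to0$. Since $\beta_N\ge0$, \eqref{eq:vhat} implies $V_N/\widetilde V\le1+o_{\Prob}(1)$. Therefore $|T|/\widetilde V^{1/2}\le|G|+o_{\Prob}(1)$, and
\[
\Prob\big(|G|\le z_{1-\alpha/2},\ \ate\notin I_N\big)\to0 .
\]
By \eqref{eq:accurate}, replacing $f(N^{-1}a_N^\T c)$ by $f(N^{-1}a_N^\T U)$ changes the expectation in \eqref{eq:cv} by $o(1)$. That expectation is thus at least
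\[
\E\Big[f(N^{-1}a_N^\T U)\big(\mathbf 1\{|G|\le z_{1-\alpha/2}\}-(1-\alpha)\big)\Big]-o(1).
\]
The first term is zero because $G$ is independent of $U$. Under the two additional conditions, $V_N/\widetilde V\to1$ in probability. Then $|T|/\widetilde V^{1/2}=|G|+o_{\Prob}(1)$, and the lower bound is an equality up to $o(1)$.\qed

\subsection{Proof of Theorem~\ref{thm:pilot} (Response-adaptive designs)}\label{pf:pilot}

\textbf{(i) implies (ii).} Let $n=n_N$, $N'=N-n$ and $\gamma=\max\{N'^{-1/5},n/N\}\to0$. Given $\F_n$, the last $N'$ units follow a known outcome-blind design. Set $\widehat m_i=0$ for $i\le n$. For $i>n$, use \eqref{eq:rec} for that conditional experiment on $N'$ units. The resulting sequence is predictable, and we use the interval \eqref{eq:ci}.

Apply Theorem~\ref{thm:main} on each atom of $\F_n$. This gives a standard normal $G$ independent of $(\F_n,U)$. The first $n$ units contribute $O_{\Prob}(\sqrt{n/N})$ to $T$ and a nonnegative amount to $V_N$, so \eqref{eq:dom} still holds. Also, $N^{-1}a_N^\T c$ is within $o(1)$ in $L^2$ of a function of $(\F_n,U)$. The coverage argument of Section~\ref{pf:ci} therefore applies. The length is $O(N^{-1/2})$ because $\widehat V$ is bounded.

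\medskip\noindent
\textbf{(ii) implies (i).} Suppose $n_N\ge\rho N$ along a subsequence, with $\rho\in(0,1)$, and work along it. Put $n=2\lfloor\rho N/2\rfloor$. Use fair coins for $i\le n$. For $i>n$ use $p_i=\varphi(Z)$, where
\[
Z=\frac1{M\sqrt n}\sum_{i\le n}K_iY_i,\qquad\varphi(z)=\delta+(1-2\delta)\Phi(z).
\]
This design is blind after $n_N$. Since $N-n\ge(1-\rho)N$, some $a_N\in[0,1]^{2N}$ satisfies $N^{-1}a_N^\T c=(1-\rho)/\varphi(Z)$. Every smooth, compactly supported, nonnegative function of $Z$ is therefore an admissible weight in \eqref{eq:cv}.

For an integer $h\ge0$, let $t=h\lfloor\sqrt n\rfloor$. Take $(Y_i(1))_{i\le n}$ to be a uniformly random arrangement of $n/2+t$ copies of $M$ and $n/2-t$ copies of $-M$. Hold all other potential outcomes at fixed values. Let $\Prob_h$ be the resulting law of the data. The ATE is the same for all arrangements, and equals $\ate_h=\ate_0+2Mh\lfloor\sqrt n\rfloor/N$.

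Let $j_\pm$ count the treated units $i\le n$ with outcome $\pm M$. Under $\Prob_0$ these counts are independent $\mathrm{Bin}(n/2,1/2)$ variables, so $Z=(j_+-j_-)/\sqrt n\xrightarrow{d}\mathcal N(0,1/4)$. The likelihood ratio of $\Prob_h$ to $\Prob_0$ is
\[
L_h=\prod_{k=0}^{j_+-1}\Big(1+\frac t{n/2-k}\Big)\prod_{k=0}^{j_--1}\Big(1-\frac t{n/2-k}\Big).
\]
Expand the logarithm using $j_\pm=n/4+O_{\Prob}(\sqrt n)$. The linear terms sum to $4hZ+o_{\Prob}(1)$. The quadratic terms sum to $-t^2(4/n-2/n)+o_{\Prob}(1)$, and the remainder is $O_{\Prob}(n^{-1/2})$. Thus
\[
\log L_h=4hZ-2h^2+o_{\Prob}(1).
\]
The limit law of $L_h$ has mean one. Hence $L_h$ is uniformly integrable, and the part of $\Prob_h$ singular to $\Prob_0$ has vanishing mass.

Suppose intervals $I_N$ as in (ii) exist. Both of their properties hold uniformly over populations, since they hold along every sequence. They therefore hold under the mixtures $\Prob_h$. Choose a smooth, compactly supported $\chi:\R\to[0,1]$ with $\lim\E_0\chi(Z)\ge1/2$. Apply \eqref{eq:cv} under $\Prob_h$ with the weight $\chi(Z)e^{-4hZ+2h^2}$, and change measure to $\Prob_0$. This gives
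\[
\E_0\big[\chi(Z)\big(\mathbf 1\{\ate_h\in I_N\}-(1-\alpha)\big)\big]\ge-o(1),
\]
and so $\liminf\Prob_0(\ate_h\in I_N)\ge(1-\alpha)/2$ for every fixed $h$.

Choose $A$ so that, for large $N$, the length of $I_N$ exceeds $A/\sqrt N$ with $\Prob_0$-probability at most $(1-\alpha)/4$. An interval of length at most $A/\sqrt N$ contains at most $A'$ of the points $\ate_h$, where $A'$ does not depend on $N$. Averaging over $h=1,\dots,J$ gives
\[
\frac{1-\alpha}2\le\frac{1-\alpha}4+\frac{A'}J,
\]
which is false for large $J$.\qed

\section{Proofs of Lemmas}

\subsection{Proof of Lemma~\ref{lem:mc}}

Simulate $R$ independent copies of $(K,U)$. For each copy and each $i$, simulate $R$ independent continuations $K'$ of $(K_1,\dots,K_{i-1})$ under the design. Give a continuation with inverse propensities $c'$ the weight
\[
L=\exp\big\{U^\T c'/\nu^2-|c'|^2/(2\nu^2)\big\}.
\]
By Bayes' rule, $q_i=\E'[LK_i']/\E'L$, where $\E'$ averages over the continuation. Let $\widehat q_i$ be the corresponding ratio of sample means.

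We use a standard importance sampling bound~\cite{APSS}. With $w_k=L_k/\E'L$ and $\bar w=R^{-1}\sum_kw_k$,
\[
\widehat q_i-q_i=(\widehat q_i-q_i)(1-\bar w)+\frac1R\sum_kw_k(K'_{i,k}-q_i).
\]
Since $|\widehat q_i-q_i|\le1$, it follows that $\E'(\widehat q_i-q_i)^2\le4R^{-1}\E'L^2/(\E'L)^2$. The variable $\log L$ differs from $\zeta^\T c'/\nu$ by at most $2/\gamma^2$. Given $(K,K')$, the latter is centered normal with variance at most $2/\gamma^2$. So $\E L^{\pm4}\le e^{24/\gamma^2}$. Jensen's inequality gives $(\E'L)^{-2}\le\E'L^{-2}$, and Cauchy--Schwarz then yields
\[
\E(\widehat q_i-q_i)^2\le4e^{24/\gamma^2}/R .
\]

Let $\widehat g_i=(\widehat q_i-p_i)c_i$. Let $\widehat\Gamma$ and $\widehat Q_i$ be the averages of $\widehat g\widehat g^\T$ and $Q_i$ over the $R$ copies. Both $|g|^2$ and $|\widehat g|^2$ are at most $2N/\delta^2$, so the expected Frobenius norm of $\widehat\Gamma-\Gamma$ is at most $CN\delta^{-2}e^{12/\gamma^2}/\sqrt R$. The nuclear norm is larger by a factor of at most $\sqrt{2N}$. For our choice of $R$,
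\[
\E\|\widehat\Gamma-\Gamma\|_*\le C\gamma,\qquad\E\|\widehat Q_i-\E Q_i\|\le C\gamma .
\]

Condition on the simulation and apply Lemma~\ref{lem:learn} with $\widehat\Gamma$ and $\widehat Q_i$. Its bounds are linear in $\tr\widehat\Gamma$. Each $|r_i|^2$ and $|y_i-b_i|^2$ is at most $8M^2$. Replacing the estimates by $\Gamma$ and $\E Q_i$ therefore changes each quadratic form in \eqref{eq:three} by at most $CM^2\gamma$ in expectation. So \eqref{eq:three} holds, with larger constants, after averaging over the simulation. The remainder of Section~\ref{pf:main} applies conditionally on the simulation.\qed

\subsection{Proof of Lemma~\ref{lem:efron}}

The imbalance $D_k=\sum_{i\le k}(2K_i-1)$ is an irreducible, positive recurrent chain of period two, with stationary mass $(2\eta-1)/(2\eta)$ at zero~\cite{Efron,SKGD}. Thus $\Prob(D_k=0)$ is zero for odd $k$ and tends to $(2\eta-1)/\eta$ along even $k$.

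On $\{D_{i-1}=0\}$ we have $c_i(\ell)=2$. By symmetry, the mean of $c_i(\ell)$ given $D_{i-1}\ne0$ is $\frac12\{\eta^{-1}+(1-\eta)^{-1}\}=w_{\rm e}>2$. This gives both formulas and $w_{\rm o}<w_{\rm e}$.

The laws of the $D_i$ are tight, and the parity of $D_i$ is non-random. The $k$-step laws from two states of equal parity merge in total variation as $k\to\infty$. Hence $\sup_i\|\mathrm{Cov}(c_i,c_{i+k})\|\to0$, and
\[
\kappa_N^2\le2N^{-2}\sum_{i,j}\|\mathrm{Cov}(c_i,c_j)\|\to0 .
\]
This proves uniform stability.\qed

\subsection{Proof of Lemma~\ref{lem:unstable}}

The design uses no outcomes. In every realization, $3N/4$ units have $p_i=1/2$ and $N/4$ have $p_i=\delta$, so it is weakly stable.

Let $s(z)=1$ if $f_1(z)>f_\omega(z)$, and $s(z)=\omega$ otherwise. The first half of the units contributes $Z_N$ to $S(y)$. Given the first half, the second half contributes a sum of independent centered terms of size $O(N^{-1/2})$, with total variance $s(Z_N)^2$. In particular $V(y)=1+s(Z_N)^2$.

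The function $f_1-f_\omega$ is real analytic. It is negative at zero, because $f_s(0)=2\Phi(-z_{1-\alpha/2}\sqrt{1+s^{-2}})$ increases strictly in $s$. Its zeros are therefore isolated, and $s(\cdot)$ is continuous almost everywhere. For independent standard normal $Z,Z'$ we obtain
\[
\frac{S(y)}{\sqrt{V(y)}}\xrightarrow{d}\frac{Z+s(Z)Z'}{\sqrt{1+s(Z)^2}} .
\]

Since $\beta_N=0$, \eqref{eq:vhat} allows us to replace $V(y)$ by $\widehat V(0)$. Since $b_i\to0$, \eqref{eq:e} gives $\E V(\widehat b)\to0$, and the same conclusions hold for $m=\widehat b$. The non-coverage probability thus tends to $\E\max\{f_1(Z),f_\omega(Z)\}$. This exceeds $\E f_1(Z)=\alpha$, as $f_\omega>f_1$ near zero.\qed

\section{Proofs of Auxiliary Lemmas}\label{sec:aux}

The first lemma is the classical Skorokhod embedding argument~\cite{HH}, with an initial conditioning variable.

\begin{lemma}\label{lem:couple}
Let $U$ be any random vector and $q_i=\Prob(K_i=1\mid\F_{i-1},U)$. Let $h_i$ be predictable with $|h_i|\le A/\sqrt N$, and put $W=\sum_iq_i(1-q_i)h_i^2$. For every integrable $v=v(U)\ge0$ there is, on an extension of the probability space, a standard normal $G$ independent of $U$ such that
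\[
\E\Big(\sum_i(K_i-q_i)h_i-\sqrt v\,G\Big)^2\le\E|W-v|+\frac{2A^2}{\sqrt N}.
\]
\end{lemma}

\begin{proof}
It suffices to construct $G$ together with a copy of $(U,K)$. Take $U$, a Brownian motion $B$ and $N$ uniform variables, all independent. Set $t_0=0$.

Suppose $K_1,\dots,K_{i-1}$ have been defined. If $h_iq_i(1-q_i)\ne0$, let $t_i$ be the first time after $t_{i-1}$ at which $B_t-B_{t_{i-1}}$ equals $(1-q_i)h_i$ or $-q_ih_i$. Set $K_i=1$ in the first case, which has conditional probability $q_i$, and $K_i=0$ in the second. If $h_iq_i(1-q_i)=0$, set $t_i=t_{i-1}$ and draw $K_i\sim\mathrm{Ber}(q_i)$ from the $i$th uniform variable. Then $(U,K)$ has the required law, and $B_{t_N}=\sum_i(K_i-q_i)h_i$.

Given $U$ and the construction up to step $i-1$, the increment $t_i-t_{i-1}$ has mean $q_i(1-q_i)h_i^2$. It is at most the exit time from $(-|h_i|,|h_i|)$, whose second moment is $5h_i^4/3$. By orthogonality, $\E|t_N-W|\le2A^2/\sqrt N$.

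Both $t_N$ and $v$ are integrable stopping times for the Brownian filtration enlarged at time zero by $U$ and the uniform variables. The It\^o isometry gives $\E(B_{t_N}-B_v)^2=\E|t_N-v|$. Put $G=B_v/\sqrt v$ if $v>0$, and $G=B_1$ otherwise. Given $U$, this variable is standard normal, and the bound follows.
\end{proof}

The second lemma analyzes the recursion. It allows general matrices so that it also covers the simulated version.

\begin{lemma}\label{lem:learn}
Let $\Gamma\succeq0$ and $0\preceq\bar Q_i\preceq\delta^{-1}I$ be non-random, and put $\bar V(r)=N^{-1}\sum_ir_i^\T\bar Q_ir_i$. Define $\widehat m$ by \eqref{eq:rec} with $\Omega_i=\bar Q_i+\gamma^{-1}\Gamma_{ii}+(\gamma/\delta)I$. Define $m$ in the same way with $(y,b)$ in place of $(\widetilde y,\widehat b)$. Then $r=y-m$ and $d=\widehat m-m$ satisfy
\begin{align}
\bar V(r)+\frac{r^\T\Gamma r}{\gamma N}&\le\bar V(y-b)+8M^2\Big(\frac{\tr\Gamma}{\gamma N}+\frac\gamma\delta\Big),\label{eq:energy}\\
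\E V(d)&\le CM^2\Big(\frac{\tr\Gamma}{\delta\gamma^2N}+\frac{1+\log N}{\delta^2\gamma N}\Big).\label{eq:noise}
\end{align}
When $\bar Q_i=\E Q_i$, we have $\bar V=\E V$ on non-random arguments.
\end{lemma}

\begin{proof}
Write $\|\cdot\|_i$ for the norm of $\langle\cdot,\cdot\rangle_i$. Splitting the columns of $\Gamma^{1/2}$ into pairs gives non-random $2N\times2$ matrices $X_i$ with $X_i^\T X_j=\Gamma_{ij}$. Put
\begin{align*}
\theta_i&=\sum_{j<i}X_jr_j,& u_i&=b_i+\gamma^{-1}\Omega_i^{-1}X_i^\T\theta_i,\\
\widehat\theta_i&=\sum_{j<i}X_j(\widetilde y_j-\widehat m_j),&\widehat u_i&=\widehat b_i+\gamma^{-1}\Omega_i^{-1}X_i^\T\widehat\theta_i,
\end{align*}
so that $m_i=\Pi_i(u_i)$ and $\widehat m_i=\Pi_i(\widehat u_i)$.

\medskip\noindent
\textbf{Proof of \eqref{eq:energy}.} Since $y_i\in\mathcal B$, the projection satisfies $\langle u_i-m_i,r_i\rangle_i\le0$. As $y_i-b_i=(m_i-b_i)+r_i$, it follows that
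\[
2\langle u_i-b_i,r_i\rangle_i\le2\langle m_i-b_i,r_i\rangle_i\le\|y_i-b_i\|_i^2-\|r_i\|_i^2 .
\]
Therefore
\[
\frac{|\theta_{i+1}|^2-|\theta_i|^2}\gamma=2\langle u_i-b_i,r_i\rangle_i+\frac{r_i^\T\Gamma_{ii}r_i}\gamma\le\|y_i-b_i\|_i^2-r_i^\T\bar Q_ir_i .
\]
Sum over $i$ and divide by $N$. We have $\theta_1=0$, $|\theta_{N+1}|^2=r^\T\Gamma r$ and $|y_i-b_i|^2\le8M^2$, which gives \eqref{eq:energy}.

\medskip\noindent
\textbf{Proof of \eqref{eq:noise}.} The difference $\Delta_i=\widehat\theta_i-\theta_i$ satisfies
\[
\Delta_{i+1}=\Delta_i+X_i(\xi_i-d_i),\qquad\gamma^{-1}X_i^\T\Delta_i=\Omega_i(\widehat u_i-u_i-e_i).
\]
The variables $\Delta_i,d_i,e_i$ are predictable, and $\xi_i$ has conditional mean zero. Using \eqref{eq:e} and $\gamma^{-1}\Gamma_{ii}\preceq\Omega_i$,
\[
\frac{\E[|\Delta_{i+1}|^2\mid\F_{i-1}]-|\Delta_i|^2}\gamma\le-2\langle\widehat u_i-u_i-e_i,d_i\rangle_i+\|d_i\|_i^2+\frac{2M^2\tr\Gamma_{ii}}{\delta\gamma}.
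\]
Projection onto a convex set satisfies $\langle\widehat u_i-u_i,d_i\rangle_i\ge\|d_i\|_i^2$. Also $2\langle e_i,d_i\rangle_i\le\frac12\|d_i\|_i^2+2\|e_i\|_i^2$. Take expectations and sum, using $\Delta_1=0$, to get
\[
\frac12\sum_i\E\|d_i\|_i^2\le2\sum_i\E\|e_i\|_i^2+\frac{2M^2\tr\Gamma}{\delta\gamma}.
\]
The operator norm of $\Omega_i$ is at most $2/\delta+\gamma^{-1}\tr\Gamma_{ii}$. By \eqref{eq:e},
\[
\sum_i\E\|e_i\|_i^2\le\frac{4M^2(1+\log N)}{\delta^2}+\frac{2M^2\tr\Gamma}{\delta\gamma}.
\]
Finally, $Q_i\preceq\delta^{-1}I\preceq\gamma^{-1}\Omega_i$ in every realization. Hence $V(d)\le(\gamma N)^{-1}\sum_i\|d_i\|_i^2$, and \eqref{eq:noise} follows.
\end{proof}

\end{document}
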